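\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mb}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{\huge The Sample Exponent of Polynomial-Time Q-Learning with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time guarantees for neural Q-learning ask the network to approximate only the optimal action-value function $Q^*$. They rely on a regularity condition that, for an overparameterized model with $K$ actions and discount factor $\gamma$, forces $\gamma^2K<1$. We determine the cost of removing this condition. Let $\gamma^2K\ge1$, put $p_*=\log K/\log(1/\gamma)$, and suppose that $Q^*$ is exactly linear in $d$ features. For constant accuracy, $\tilde O(d)$ steps of a mixing trajectory contain enough information to find a good policy. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, we prove that every polynomial-time algorithm needs $d^{(p_*-1)/2-\delta}$ steps, for any $\delta>0$ and a small enough constant accuracy, however it explores. We also show unconditionally that $\tilde O(d^{(p_*+1)/2})$ steps suffice in polynomial time. The optimal exponent is therefore $p_*/2$, up to an additive $1/2$, for all such $\gamma$ and $K$. With two actions and $\gamma=0.99$, it lies between $33.98$ and $34.5$.
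\end{abstract}

\section{Introduction}
Deep Q-learning rests on the hope that a model able to represent $Q^*$ can also be trained to find it. \citet{xu2020} gave a finite-time guarantee of this kind for deep ReLU networks trained along a Markovian trajectory. Their error bound consists of the approximation error of $Q^*$ in the linearized network class and terms that vanish with time and width. It does not require the class to be closed under the Bellman operator.

Like the analyses of \citet{melo2008}, \citet{zou2019} and \citet{cai2019}, that guarantee assumes a regularity condition on the learning policy. For an overparameterized network the condition implies $\gamma<1/\sqrt K$ (Section~\ref{sec:prelim}), which excludes the discount factors used in practice. One may hope that the condition reflects a defect of the Q-learning update, and that target networks, better exploration or a different algorithm would remove it at little cost.

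We show that the cost is large for every efficient algorithm, and we compute it. It is governed by
\begin{align}\label{eq:pstar}
p_*=\frac{\log K}{\log(1/\gamma)},\qquad\text{the solution of }\gamma^{p}K=1 .
\end{align}
The paper makes two contributions.
\begin{itemize}
\item Our main result is a lower bound. Under a published conjecture on planted constraint satisfaction problems (CSPs), a polynomial-time learner needs $d^{(p_*-1)/2-\delta}$ transitions. The discount factor, the number of actions and the accuracy are constants, $Q^*$ is exactly linear, every policy mixes, and the learner chooses its own actions.
\item We show that this exponent is correct up to an additive one. A calibrated form of Q-learning runs in polynomial time and needs $\tilde O(d^{(p-1)/2})$ transitions of the uniform policy, where $p$ is the least even integer above $p_*$. The two exponents meet as $p_*$ increases to any even integer $p\ge4$.
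\end{itemize}
Since $p_*\approx\log K/(1-\gamma)$ for $\gamma$ near one, the effective horizon enters the \emph{exponent} of the dimension. Table~\ref{tab} places these results among the closest earlier ones.

\noindent\textbf{Notation} We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The letter $C$ denotes a universal constant that may change between lines, and $\tilde O$ hides logarithmic factors.

\begin{table}[t]
\caption{Results for control that assume only realizability of $Q^*$ on the function class.}\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Horizon & Condition & Conclusion\\
\midrule
\citet{xu2020} & $\gamma^2K<1$ & regular learning policy & efficient algorithm\\
\citet{xie2021} & any $\gamma$ & bounded density ratios & enumerative algorithm\\
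\citet{kane2022} & grows with $d$ & $\mathrm{NP}\ne\mathrm{RP}$ & no efficient algorithm\\
Theorem~\ref{thm:lower} & fixed $\gamma$ & planted CSP conjecture & exponent $\ge(p_*-1)/2$\\
Theorem~\ref{thm:upper} & fixed $\gamma\ge K^{-1/2}$ & mixing & exponent $\le(p_*+1)/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related Work}
\textbf{Finite-time analysis} The regularity condition goes back to \citet{melo2008}. It underlies rates for linear approximation \citep{zou2019}, two-layer networks \citep{cai2019} and deep networks \citep{xu2020}. \citet{ke2024} later improved the dependence on the accuracy. These works analyze one algorithm, whereas we ask what any efficient algorithm can do.
\\\textbf{Learning under realizability} \citet{xie2021} showed that realizability of $Q^*$ is statistically sufficient under strong coverage, using a tournament over the function class. Weaker coverage is insufficient \citep{wang2021,foster2022}. \citet{vanderlaan2025} study Bellman calibration as a post-processing step for policy evaluation.
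\\\textbf{Computational lower bounds} \citet{kane2022,kane2023} proved superpolynomial and exponential lower bounds for linear optimal value functions. Their results use worst-case assumptions and allow a simulator, and in these respects are stronger than ours. Their horizon grows with $d$, so they do not address a fixed discount factor. From them and from \citet{weisz2022} we take the device of linearizing a polynomial value function with tensor features. Random CSPs were used to separate efficient from statistical sample complexity in supervised learning by \citet{daniely2013}.
\\\textbf{Techniques} Our lower bound matches moments by duality, as in \citet{diakonikolas2021}. Lemmas~\ref{lem:exp} and~\ref{lem:local} are explicit versions of facts about weighted polynomials \citep{mhaskar1984}, and Lemma~\ref{lem:chain} uses a one-dependent process of the kind in \citet{shearer1985}. The upper bound combines $L^p$ error propagation \citep{munos2007}, defensive forecasting \citep{vovk2005}, trace-exponential potentials \citep{tropp2012,foster2018}, and the Cauchy--Schwarz argument for odd tensors \citep{barak2016,abascal2021}.

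\section{Preliminaries}\label{sec:prelim}
We consider a Markov decision process (MDP) with action set $[K]$, $K\ge2$, and discount factor $\gamma\in(0,1)$. In computational statements $\gamma$ is rational. Given $(s_t,a_t)$, the reward and next state $(r_t,s_{t+1})$ are drawn from an unknown kernel. Rewards are scaled so that $|r_t|\le1-\gamma$, and hence all values lie in $[-1,1]$. We write $V^\pi$ for the value of a policy $\pi$. The function $Q^*$ is the unique bounded solution of
\begin{align}\label{eq:bellman}
Q(s,a)=\EE\big[r_t+\gamma\max_bQ(s_{t+1},b)\,\big|\,s_t=s,a_t=a\big],
\end{align}
and $V^*(s)=\max_aQ^*(s,a)$. Let $\mu$ be the stationary state distribution of the uniform policy, and let $\|g\|_p^p=\EE|g(s,a)|^p$ with $s\sim\mu$ and $a$ uniform.

The learner has features $\psi(s,a)\in\RR^d$ with $\|\psi\|\le1$. For $B\ge1$ let
\[
\mathcal F_B=\big\{f=\la\mb w,\psi\ra:\ \|\mb w\|\le B,\ \sup|f|\le1\big\}.
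\]
This covers the linearized networks of \citet{xu2020}. For a network of width $m$ and depth $L$, let $\psi$ list the initial output and $m^{-1/2}$ times the initial gradient, divided by a bound $G$ on the norm of this vector. Their class of layerwise radius $\omega$ then consists of linear functions with $\|\mb w\|\le G\sqrt{1+Lm\omega^2}$.

Their regularity condition on the learning policy $\pi$ implies
\[
\gamma^2\,\EE_{s}\max_bg(s,b)^2<\EE_{s,\,a\sim\pi}\,g(s,a)^2
\]
for every nonzero linear function $g$ of the gradient features. Suppose that the state space is finite and these features are linearly independent. Then $g$ can be the indicator of a pair $(s,a)$, which gives $\gamma^2<\pi(a|s)$. Summing over $a$ gives $\gamma^2K<1$, that is, $p_*<2$.

\section{The Calibrated Q-Learning Algorithm}\label{sec:alg}
We first describe the algorithm that shows our lower bound to be nearly attained. Fix an even $p\ge4$ with $p>p_*$. The algorithm keeps the temporal difference (TD) error nearly uncorrelated with $(q-f)^{p-1}$ for all $f\in\mathcal F_B$, where $q$ is its own prediction.

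\subsection{Prediction from a Matrix Potential}
A predictor holds a symmetric matrix $\mb S$ and a symmetric test matrix $\mb X=\mb X(s,a,q)$ that is polynomial in $q$. For a pair $(s,a)$ define
\[
\Psi(q)=\tfrac12\tr\exp(\mb S+\mb X-\mb X^2/2)-\tfrac12\tr\exp(\mb S-\mb X-\mb X^2/2).
\]
The prediction is $1$ if $\Psi(1)\le0$, and otherwise $-1$ if $\Psi(-1)\ge0$. In the remaining case it is a point $q\in[-1,1]$ with $|\Psi(q)|\le1$, found by bisection.

Algorithm~\ref{alg} uses $\tau\ge2$ predictors in turn, each for $n=T/\tau$ steps. We write $Q_t$ for the prediction function of predictor $t\bmod\tau$ after all of its updates at times before $t$.

\subsection{The Test Matrices}
Let $k=p/2-1$, $R=2B^2$ and $\chi=(1,B\psi)$. For $l\in\{1,k\}$, let $\mb A_l$ be $\mb I$ plus the average of $\chi^{\otimes l}(\chi^{\otimes l})^\top$ over the pairs seen at times $-\tau,-2\tau,\ldots,-n\tau$. Put
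\[
\mb x=\mb A_1^{-1/2}\chi,\qquad \mb u=\mb A_k^{-1/2}\chi^{\otimes k},\qquad \mb Z=(\mb x\otimes\mb u)\mb u^\top,\qquad
\mb N^{(i)}=\sum_{t'}\frac{\Delta_{t'}}2q_{t'}^i\la\mb x_{t'},\mb x\ra\mb u_{t'}\mb u_{t'}^\top ,
\]
where $t'$ runs over the earlier steps of the same predictor. The matrix $\mb X$ is block diagonal. For each $i=0,\ldots,p-1$ it has the two blocks
\begin{align}\label{eq:blocks}
\eta_1q^i\,\mb N^{(i)}\otimes\mb u\mb u^\top,\qquad
\eta_2q^i\begin{pmatrix}0&\mb Z\\ \mb Z^\top&0\end{pmatrix},
\qquad\text{with }\eta_1=\frac1{nR^{k+1/2}},\quad \eta_2=\frac1{\sqrt{nR^{k+1}}}.
\end{align}
Its dimension is at most $3p(d+1)^p$.

\begin{algorithm}[t]
\caption{Calibrated Q-Learning}\label{alg}
\begin{algorithmic}[1]
\STATE Follow the uniform policy from time $-2T$ to time $0$ and compute $\mb A_1,\mb A_k$
\STATE Initialize $\tau$ predictors with $\mb S=0$
\FOR{$t=0,\ldots,T-1$}
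\STATE Draw $a_t$ uniformly, observe $(r_t,s_{t+1})$, and set $q_t=Q_t(s_t,a_t)$
\STATE $\Delta_t=q_t-r_t-\gamma\max_bQ_{t+1}(s_{t+1},b)$
\STATE In predictor $t\bmod\tau$, set $\mb X_t=\mb X(s_t,a_t,q_t)$ and $\mb S\leftarrow\mb S+(\Delta_t\mb X_t-\mb X_t^2)/2$
\ENDFOR
\STATE \textbf{Output:} the greedy policy $\pi_t$ of $Q_t$, for a uniformly random $t\in\{0,\ldots,T-1\}$
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis of Q-Learning}
\subsection{Efficient Learners}
We keep the mixing assumption of \citet{xu2020} and drop their regularity condition.
\begin{assumption}\label{asp:mix}
There are $\lambda>0$ and $\rho\in(0,1)$ such that, under the uniform policy, $d_{TV}(\PP(s_t\in\cdot\,|s_0=s),\mu)\le\lambda\rho^t$ for all $s$ and $t$.
\end{assumption}

\begin{definition}\label{def:learner}
Fix $\gamma,K,\lambda,\rho$ and an accuracy $\epsilon>0$. An MDP is \emph{realizable} if it satisfies Assumption~\ref{asp:mix} and $Q^*\in\mathcal F_{\sqrt d}$. A \emph{learner} observes states, features and rewards along one trajectory from a given initial state. It chooses actions by any rule and outputs a policy $\hat\pi$. It is \emph{successful} if, on every realizable MDP, $\EE_{s\sim\mu}[V^*(s)-V^{\hat\pi}(s)]\le\epsilon$ with probability at least $9/10$. It is \emph{efficient} if both it and $\hat\pi$ run in time polynomial in $d$.
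\end{definition}

\subsection{The Main Theory}
Fix an assignment $\zeta\in\{\pm1\}^n$. A \emph{literal} is a pair $(i,\varsigma)\in[n]\times\{\pm1\}$, and its \emph{value} is $\varsigma\zeta_i$. Let $\nu$ be a distribution on a Boolean cube of fixed dimension. A \emph{planted clause} is a tuple of literals on uniformly random distinct variables whose values, independently of the variables, have law $\nu$. A \emph{uniform clause} has uniform signs instead.

\begin{assumption}\label{asp:csp}
Let $\nu$ have full support and uniform marginals on all sets of $D$ coordinates. No randomized polynomial-time algorithm, given $O(n^{D/2})$ independent clauses, decides correctly with probability $2/3$ whether they are uniform or planted with some unknown $\zeta$.
\end{assumption}
This follows from Conjecture~1.5 of \citet{feldman2018}, by which $\tilde\Omega(n^{(D+1)/2})$ clauses are needed. Full support is their noise condition, which excludes Gaussian elimination. They prove the corresponding bound for statistical algorithms, and \citet{kothari2017} give sum-of-squares evidence.

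\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{asp:csp} holds. Let $K\ge2$ and $\gamma$ satisfy $p_*>1$, and let $\delta>0$. There are constants $\epsilon,\lambda,\rho$ for which no efficient successful learner uses
\[
O\big(d^{(p_*-1)/2-\delta}\big)
\]
transitions. The hard MDPs are finite, and every stationary policy is uniformly ergodic on them with constants $\lambda,\rho$.
\end{theorem}

\begin{remark}
The learner may use any model internally. In particular, it may feed $\psi$ to a ReLU network of polynomial size, which can represent $Q^*$ exactly. Theorem~\ref{thm:lower} therefore applies to neural Q-learning with any combination of feature learning, target networks, replay and adaptive exploration.
\end{remark}

The matching upper bound is unconditional and tolerates approximation error.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asp:mix} holds. Let $p\ge4$ be even with $\beta=1-\gamma K^{1/p}>0$. Let $\tau\ge2$ divide $T$ and satisfy $\lambda\rho^{\tau-1}\le T^{-2}$, and put $\Gamma=\log(3p(d+1)^p+T)$. Algorithm~\ref{alg} runs in time polynomial in $(d+1)^p$, $B^p$ and $KT$, and
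\[
\bigg(\frac1T\sum_{t=0}^{T-1}\EE\|Q_t-Q^*\|_p^p\bigg)^{1/p}\le\frac2\beta\inf_{f\in\mathcal F_B}\|f-Q^*\|_p+\frac C\beta\bigg(\frac{\tau\Gamma^2B^{p-1}}T\bigg)^{1/(2p)} .
\]
Moreover, $\EE_{s\sim\mu}[V^*(s)-V^{\pi_t}(s)]\le2K^{1/p}\beta^{-1}\|Q_t-Q^*\|_p$.
\end{theorem}

Let $\mathsf e(\gamma,K)$ be the infimum of all $e$ such that, for all $\epsilon,\lambda,\rho$, some efficient successful learner uses $O(d^e)$ transitions.

\begin{corollary}\label{cor}
Let $\gamma^2K\ge1$. Under Assumption~\ref{asp:csp},
\[
\frac{p_*-1}2\ \le\ \mathsf e(\gamma,K)\ \le\ \Big\lfloor\frac{p_*}2\Big\rfloor+\frac12\ \le\ \frac{p_*+1}2 .
\]
Without the restriction on running time, $\tilde O(d)$ transitions suffice.
\end{corollary}

\begin{remark}
Discounted problems are often identified with problems of horizon $1/(1-\gamma)$. Here the two behave differently. With a fixed finite horizon and linear $Q^*$, backward regression on uniform-policy data multiplies the $L^2$ error by at most $\sqrt K$ per stage. It is thus efficient with $\tilde O(d)$ samples. A discounted problem has no last stage from which to start.
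\end{remark}

\section{Proof of the Main Results}
We state the supporting lemmas here and prove them in Appendix~\ref{app}. The first two are responsible for the sharp constant in Theorem~\ref{thm:lower}. One approximates the exponential with half the degree that its Taylor series needs.

\begin{lemma}\label{lem:exp}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For each $x_1>0$, some polynomial $\Pi_0$ of degree at most $\lceil(1+\varepsilon)x_1/2\rceil$ is positive on $[0,\infty)$ and satisfies $|\Pi_0(x)e^{-x}-1|\le2e^{-c_\varepsilon x_1}$ on $[0,x_1]$.
\end{lemma}

The other limits the region on which a polynomial can put its mass.

\begin{lemma}\label{lem:local}
Let $y_1,\ldots,y_t$ be independent and uniform on $\{\pm1\}^N$. Put $u_i=N^{-1/2}\sum_vy_{i,v}$ and $U_t=\sum_{i\le t}u_i^2$. For every polynomial $P(u_1,\ldots,u_t)$ of total degree at most $J$, every $x>0$ and every integer $q\ge0$,
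\[
\EE\big[|P|\ind\{U_t>x\}\big]\le(N+1)^{t/2}\bigg(\frac{(1+1/N)(2J+4q+t)}x\bigg)^q\,\EE|P| .
\]
\end{lemma}

The next identity lets us assemble an arbitrarily long dependent trajectory from clauses of constant size.

\begin{lemma}\label{lem:chain}
Let $\alpha_e,g_e$, $e\in[E]$, be real numbers. Draw $E$ fair bits, and pair $e$ with $e+1$ whenever bits $e$ and $e+1$ are $(1,0)$. This splits $[E]$ into singletons and pairs. Draw independent fair signs $\sigma_0,\ldots,\sigma_E$, and set
\begin{align*}
\Phi_{\{e\}}&=1+\tfrac14\sigma_{e-1}g_e(1+4\sigma_e\alpha_e),\\
\Phi_{\{e,e+1\}}&=1+\tfrac14\sigma_{e-1}g_e+\big(4+\tfrac14\sigma_{e-1}g_e\big)\alpha_eg_{e+1}(1+4\sigma_{e+1}\alpha_{e+1}).
\end{align*}
Then $\EE\prod_G\Phi_G=\prod_{e<E}(1+\alpha_eg_{e+1})$, where $G$ runs over the groups. If all $|g_e|\le1$ and $|\alpha_e|\le1/16$, then every $\Phi_G$ is positive.
\end{lemma}

The remaining lemmas concern Algorithm~\ref{alg}. The first two hold for any test matrices. We write $f_t=f(s_t,a_t)$.

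\begin{lemma}\label{lem:contract}
Under the conditions of Theorem~\ref{thm:upper}, suppose that a fixed function $f$ with $|f|\le1$ and a number $\varepsilon_T\ge0$ satisfy $T^{-1}\sum_{t<T}\EE[\Delta_t(q_t-f_t)^{p-1}]\le\varepsilon_T$. Then
\[
\bigg(\frac1T\sum_{t<T}\EE\|Q_t-Q^*\|_p^p\bigg)^{1/p}\le\frac2\beta\|f-Q^*\|_p+\Big(\frac{\varepsilon_T}\beta\Big)^{1/p}+\frac C{\beta T^{1/p}} .
\]
\end{lemma}

\begin{lemma}\label{lem:potential}
For each predictor and at all times, $\frac12\sum_t\Delta_t\mb X_t\preceq\frac12\sum_t\mb X_t^2+\log(\dim\mb X+T)\,\mb I$, where the sums run over its steps so far.
\end{lemma}

\begin{lemma}\label{lem:calib}
With the test matrices \eqref{eq:blocks}, every $f\in\mathcal F_B$ satisfies the hypothesis of Lemma~\ref{lem:contract} with $\varepsilon_T=C^p\,\Gamma\sqrt{\tau B^{p-1}/T}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
The idea is as follows. In round $t$ the agent selects one of many nearly Gaussian variables $u_t$, each determined by the unknown assignment. For $\kappa$ slightly above $1/(2p_*)$, the function $c^te^{\kappa U_t}$ solves the Bellman equation with no reward, for some $c<1$. Polynomials of degree $J$ only see the region $U_t\le2J$, and there this function is close to a polynomial of degree $J/p_*$. We take that polynomial as $Q^*$. Its Bellman residual is then nearly invisible to tests of degree $J-J/p_*$, and a small bias in the dynamics cancels the visible part exactly. The ratio of the two degrees is $p_*-1$.

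\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Parameters.} We choose, in this order, a rational $\kappa\in(1/(2p_*),1/2)$, a small rational $\varepsilon>0$, a large integer $\ell$ and a large integer $W$. None of them depends on the number $n$ of CSP variables. Put
\[
\eta=\Big(\kappa-\frac1{2p_*}\Big)\log K,\qquad N=\ell^2,\qquad x_0=\eta\ell W,
\]
\[
J=\Big\lfloor\frac{(1-\varepsilon)x_0}2\Big\rfloor,\qquad J_0=2\Big\lceil\frac{(1+\varepsilon)\kappa x_0}2\Big\rceil,\qquad D=J-J_0,\qquad j=J_0+W+NK^\ell .
\]
As $W\to\infty$,
\[
\frac Dj\to\frac{(1-\varepsilon)/2-(1+\varepsilon)\kappa}{(1+\varepsilon)\kappa+1/(\eta\ell)} .
\]
Taking $\kappa$ close to $1/(2p_*)$, we may therefore assume that $D\ge1$ and
\begin{align}\label{eq:ratio}
D/j\ge p_*-1-\delta .
\end{align}
Call a function on a Boolean cube \emph{hidden} if all its Fourier characters have degree greater than $D$. A hidden function stays hidden when it is multiplied by a function of other coordinates.

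Let $M\in\{D+2,D+3\}$ be even. For uniform $\xi\in\{\pm1\}^M$, let $\bar\xi$ be the average of its coordinates. For an even integer $S$, the mean of $\xi_1\xi_2|\xi_1+\xi_2+S|$ is $\ind\{S=0\}$. Hence
\[
\Big|\EE\Big[|\bar\xi|\prod_v\xi_v\Big]\Big|=\frac1M\,\PP(\xi_3+\cdots+\xi_M=0)\ge\frac1{M^2}.
\]
Let $g(\xi)=\pm\prod_v\xi_v$, with the sign that makes $\EE[|\bar\xi|g]$ positive. Put $\bar h=2+\EE|\bar\xi|$ and $\iota=\EE[|\bar\xi|g]/\bar h\in[1/(3M^2),1]$. We say that $\xi$ has \emph{bias} $\omega$ if it has density $1+\omega g$. In that case
\begin{align}\label{eq:gadget}
\EE\max_{\pm}(2\pm\bar\xi)=\bar h(1+\iota\omega).
\end{align}

Let $\Xi$ be the expected maximum of $K^\ell$ independent copies of $e^{\kappa u_1^2}$, with $u_1$ as in Lemma~\ref{lem:local}, and define
\[
c=\frac{3-\gamma}{\gamma^{\ell+2}\,\bar h\,\Xi}.
\]
The entropy bound for binomial coefficients gives $\PP(u_1=x)\ge(N+1)^{-1}\exp(-x^2/2-x^4/N)$ on the support of $u_1$. So some point with $x^2=2\ell\log K-O(\log\ell)$ has probability at least $K^{-\ell}$. With probability at least $1/2$ one of the copies takes this value, and hence $\Xi\ge K^{2\kappa\ell}\ell^{-O(1)}$. Since $\gamma^{-\ell}=K^{\ell/p_*}$, we get $c\le e^{-2\eta\ell}\ell^{O(1)}$. For large $\ell$, uniformly in $W$,
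\begin{align}\label{eq:c}
3c\le e^{-\eta\ell}.
\end{align}

Apply Lemma~\ref{lem:local} with $x=x_0$, $q=\lfloor\varepsilon x_0/16\rfloor$ and $t\le W$. For large $\ell$ the fraction there is at most $1-\varepsilon/2$. The factor in front of $\EE|P|$ is then at most $(\ell^2+1)^{W/2}e^{-\varepsilon q/2}\le e^{-W}$, again for large $\ell$. Thus every $P$ of degree at most $J$ satisfies
\begin{align}\label{eq:local}
\EE\big[|P|\ind\{U_t>x_0\}\big]\le2e^{-W}\,\EE\big[|P|\ind\{U_t\le x_0\}\big].
\end{align}
Finally, Lemma~\ref{lem:exp} with $x_1=\kappa x_0$ gives a polynomial $\Pi(x)=\Pi_0(\kappa x)$ of degree at most $J_0/2$, positive on $[0,\infty)$, such that
\begin{align}\label{eq:Pi}
|\Pi(x)e^{-\kappa x}-1|\le\varepsilon_W:=2e^{-c_\varepsilon\kappa x_0}\le1/2\qquad\text{on }[0,x_0].
\end{align}

\noindent\textbf{Step 2: Hiding the Bellman residual.} Put $U_0=0$. We claim that, for large $W$, there are hidden functions $R_t(y_1,\ldots,y_t)$ and functions $\omega_t(y_1,\ldots,y_t)$ and $b(y_1,\ldots,y_W)$ such that
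\begin{align}
\Pi(U_{t-1})e^{\kappa u_t^2}&=R_t+\Pi(U_t)(1+\iota\omega_t),&&|\omega_t|\le1/2\qquad(1\le t<W),\label{eq:dec1}\\
\Pi(U_{W-1})e^{\kappa u_W^2}&=R_W+b,&&(3c)^W|b|\le\iota\Pi(0)/16.\label{eq:dec2}
\end{align}

Let $P$ be a polynomial of degree at most $D$ in $y_1,\ldots,y_t$. By symmetrization within blocks, $\bar P=\EE[P\,|\,u_1,\ldots,u_t]$ is a polynomial of total degree at most $D$ in the $u_i$. Put
\[
\mathcal E=\Pi(U_{t-1})e^{\kappa u_t^2}-\Pi(U_t),\qquad S=e^{\kappa N}\Pi(U_{t-1})+\Pi(U_t).
\]
On $\{U_t\le x_0\}$, \eqref{eq:Pi} gives $|\mathcal E|\le4\varepsilon_W\Pi(U_t)$ and $S\le4e^{\kappa N}\Pi(U_t)$. Everywhere, $|\mathcal E|\le S$, because $u_t^2\le N$. The polynomial $S\bar P$ has degree at most $J_0+D=J$, so \eqref{eq:local} applies to it. Using also $|\bar P|\le\EE[|P|\,|\,u_1,\ldots,u_t]$, we obtain
\[
|\EE[\mathcal EP]|=|\EE[\mathcal E\bar P]|\le\big(4\varepsilon_W+8e^{\kappa N-W}\big)\,\EE\big[\Pi(U_t)|P|\big].
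\]
By the Hahn--Banach theorem in $L^1$ with weight $\Pi(U_t)$, there is a function $\omega_t$ with $|\iota\omega_t|\le4\varepsilon_W+8e^{\kappa N-W}$ and $\EE[\mathcal EP]=\EE[\iota\omega_t\Pi(U_t)P]$ for all such $P$. So $R_t=\mathcal E-\iota\omega_t\Pi(U_t)$ is hidden. The bound on $\iota\omega_t$ is exponentially small in $W$, while $1/\iota=O(W^2)$. This proves \eqref{eq:dec1}.

For $t=W$, \eqref{eq:local} and \eqref{eq:Pi} give
\[
\big|\EE\big[\Pi(U_{W-1})e^{\kappa u_W^2}P\big]\big|\le2e^{\kappa N}\,\EE\big[\Pi(U_{W-1})|\bar P|\ind\{U_W\le x_0\}\big]\le4e^{\kappa(N+x_0)}\,\EE|P| .
\]
The same duality yields $b$ with $|b|\le4e^{\kappa(N+x_0)}$ and $R_W$ hidden. By \eqref{eq:c} and $\kappa<1/2$, we have $(3c)^W|b|\le4e^{\kappa N-\eta\ell W/2}$, which proves \eqref{eq:dec2}. From now on $W$ is fixed, and ``constant'' means independent of $n$ and $\zeta$.

\smallskip\noindent\textbf{Step 3: The MDP.} Fix $\zeta\in\{\pm1\}^n$. The trajectory is a sequence of episodes, each with at most $W$ rounds. A state records the parity of the episode number, together with the literals and decisions of the current episode. Each literal position, for each parity, has its own pool of $\Theta(n)$ variables, and the pools are disjoint. A literal with a prescribed value is drawn by choosing its variable uniformly from the pool and setting its sign accordingly.

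Round $t$ begins by revealing $M$ literals, whose values $\xi_t$ have a bias specified below. It also reveals one block of $N$ literals for each word in $[K]^\ell$, with independent uniform values. The agent then makes $\ell+1$ \emph{decisions}, with deterministic transitions and no reward.
\begin{itemize}
\item The first decision sets $h_t=2+\bar\xi_t$ if the action is $1$, and $h_t=2-\bar\xi_t$ otherwise.
\item The next $\ell$ decisions spell a word. The values of its block are called $y_t$.
\end{itemize}
Write $H_t=h_1\cdots h_t\in[1,3^t]$ and $H_0=1$. Fix an integer $A$ with $|c^tH_tR_t|\le A/2$ in all cases. After its decisions the agent is in a \emph{waiting state}, where the action is irrelevant and each of three moves has probability $1/3$.
\begin{itemize}
\item \emph{Stay.} Nothing changes and the reward is zero.
\item \emph{Stop.} A label $z\in\{\pm1\}$ with mean $c^tH_tR_t/A$ is drawn, and the reward is $(3-\gamma)(Az-\Pi(0))$. A new episode begins with bias $0$.
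\item \emph{Continue.} If $t<W$, the reward is zero and round $t+1$ begins with bias $\omega_t$. If $t=W$, the reward is $-(3-\gamma)\Pi(0)$ and a new episode begins with bias $\alpha=c^WH_Wb/(\iota\Pi(0))$.
\end{itemize}
By \eqref{eq:dec2}, $|\alpha|\le1/16$. We set $\alpha=0$ for an episode that stops. The first episode has bias $0$. Rewards are rescaled in the next step.

\smallskip\noindent\textbf{Step 4: The MDP is realizable.} Put $F_t=c^tH_t\Pi(U_{t-1})e^{\kappa u_t^2}$. Define $Q=F_t$ at the waiting state of round $t$. At a state with $i\ge1$ decisions left in the round, let $Q(s,a)$ be $\gamma^i$ times the maximum of $F_t$ over the completions of the round that begin with $a$. Equation \eqref{eq:bellman} holds at decision states by construction.

Suppose that round $t+1$, where $t\ge0$, begins at a state $s'$ with bias $\omega$. All factors of $F_{t+1}$ are positive, so \eqref{eq:gadget} and the definition of $c$ give
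\begin{align}\label{eq:start}
\gamma\,\EE\max_aQ(s',a)=(3-\gamma)\,c^tH_t\Pi(U_t)(1+\iota\omega).
\end{align}
At a waiting state with $t<W$, the right side of \eqref{eq:bellman} is therefore
\[
\frac\gamma3F_t+\frac{3-\gamma}3c^tH_t\big[R_t+\Pi(U_t)(1+\iota\omega_t)\big]=F_t
\]
by \eqref{eq:dec1}. For $t=W$ the bracket is $R_W+b$, and \eqref{eq:dec2} gives the same conclusion. Hence $Q=Q^*$.

In round $t$, the function $Q^*(s,a)$ is a product of $H_t$, of $\Pi(U_{t-1})$, and of a function of the $NK^\ell$ block values of that round. It is thus a multilinear polynomial of degree at most $j$ in the literal values. Its coefficients form a finite table that depends on neither $n$ nor $\zeta$. A monomial in the literal values is a visible sign times $w_I=\prod_{i\in I}\zeta_i$, where the set $I$ is visible. Placing each signed coefficient at coordinate $I$ defines features $\psi$, computable without $\zeta$, such that
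\[
Q^*=\la\mb w,\psi\ra,\qquad \mb w=(w_I)_{|I|\le j},\qquad\|\mb w\|^2=d=\Theta(n^j).
\]
Multiplying rewards and features by a small constant ensures $|r_t|\le1-\gamma$ and $\|\psi\|\le1$.

The \emph{clock}, consisting of the parity, the round and the position in the round, is a Markov chain of constant size that ignores the actions. It is irreducible, and the move Stay makes it aperiodic. Each episode starts from a law with density in $[15/16,17/16]$ relative to uniform literals. So Doeblin's condition holds for every stationary policy, with constant $\lambda$ and $\rho$. It also follows that
\begin{align}\label{eq:dom}
\text{every conditional law of the first state of an episode is at most a constant times }\mu .
\end{align}

\noindent\textbf{Step 5: Simulating the MDP from clauses.} Fix an agent and its random bits, and let it act for $E$ episodes. Let $\PP_\zeta$ be the law of the transcript. Let $\PP_0$ be its law when all literal signs and labels are replaced by fair coins. For episode $e$, ending in round $L$, put $g_e=g(\xi_1)$, let $\alpha_e$ be its value of $\alpha$, and let
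\[
\Lambda_e=\big(1+z\,c^LH_LR_L/A\big)\prod_{t<L}\big(1+\omega_tg(\xi_{t+1})\big),
\]
with $z=0$ if there is no label. Then
\begin{align}\label{eq:LR}
\frac{d\PP_\zeta}{d\PP_0}=\prod_{e\le E}\Lambda_e\prod_{e<E}(1+\alpha_eg_{e+1}).
\end{align}

Group the episodes as in Lemma~\ref{lem:chain}, and put $\Theta_G=\Phi_G\prod_{e\in G}\Lambda_e>0$. The \emph{type} of a group consists of its size, its decisions, the round and manner in which each episode ends, its labels, and its incoming and outgoing signs $\sigma$. There are a constant number of types. For a fixed type, $\Theta_G$ is a function of the literal values. It has two properties.

\emph{(i) For each type, $\Theta_G-1$ is hidden.} Expand $\Lambda_e-1$. A term containing $g(\xi_{t+1})$ otherwise depends on $\xi_{t+1}$ through at most one affine factor. Its characters therefore have degree at least $M-1>D$. The only other term is a multiple of $H_LR_L$, which is hidden. Next, $\Lambda_e$ and $\Lambda_e\alpha_e$ are affine in $\xi_1$, because $z\alpha_e=0$. So $g_e\Lambda_e$ and $g_e\Lambda_e\alpha_e$ are hidden. Every term of $\Theta_G-1$ is a multiple of $\Lambda_e-1$, $g_e\Lambda_e$ or $g_e\Lambda_e\alpha_e$ for one episode $e\in G$, with a coefficient that depends only on the other episode.

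\emph{(ii) Given the past and the incoming sign, $\Theta_G$ has mean one under $\PP_0$ and a fair outgoing sign.} Average over the outgoing sign first, and then integrate backward in time. Each factor of $\Lambda_e$ has conditional mean one, since $z$ and $g(\xi_{t+1})$ are fresh fair signs whose coefficients are determined by the past. Each $g_e$ has conditional mean zero.

Let $\nu$ be the product, over all types, of the distributions with densities $\Theta_G$. By (i) it is a probability distribution with full support and uniform $D$-wise marginals, so Assumption~\ref{asp:csp} applies to it.

The simulator draws the grouping and $\sigma_0$, and handles the groups in order. For a group $G$ it repeats the following trial.
\begin{enumerate}
\item Draw the clock path, fair labels, a fair outgoing sign, and a uniform guess of all $|G|W(\ell+1)$ potential decisions. This determines a type.
\item Read fresh clauses until the component of this type has all its variables in the correct pools. Each clause does so with probability bounded below by a constant. Use this component as the literals of the group.
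\item Run the agent on these observations. Accept if its decisions agree with the guess and all unused guesses equal $1$. Otherwise rewind the agent to the start of the group.
\end{enumerate}

Each transcript of the group is accepted under exactly one guess. With planted clauses, the probability of accepting a given transcript and outgoing sign is therefore
\[
K^{-|G|W(\ell+1)}\cdot\tfrac12\,\PP_0(\text{transcript}\,|\,\text{past})\cdot\Theta_G .
\]
By (ii), a trial succeeds with the constant probability $K^{-|G|W(\ell+1)}$, and the accepted outcome has density exactly $\Theta_G$. Now average over the signs and the grouping. By Lemma~\ref{lem:chain} and \eqref{eq:LR}, the simulated transcript has law exactly $\PP_\zeta$. With uniform clauses, the same calculation gives law $\PP_0$. In both cases the expected number of clauses is $O(E)$.

\smallskip\noindent\textbf{Step 6: A learner yields a distinguisher.} Suppose that an efficient successful learner uses $T=O(d^{(p_*-1)/2-\delta})$ transitions. By \eqref{eq:ratio}, $T=O(n^{D/2})$. Consider the agent that runs the learner and then repeats the following test a large constant number of times. It waits for a new episode, follows $\hat\pi$ for a large constant number $t_1$ of steps, and records $Y=\sum_{t<t_1}\gamma^tz_t$. Here $z_t$ is the label at step $t$, or zero if there is none. If the learner or its policy exceeds its time or sample bound, we substitute a default policy. This agent needs $E=T+O(1)$ episodes.

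Under $\PP_0$, each $Y$ has conditional mean zero. Under $\PP_\zeta$, each reward is a positive constant times $z_t$ plus a nonpositive term. By \eqref{eq:start}, the expected value of $V^*$ at the start of an episode is at least a positive constant. If the learner succeeded, then by \eqref{eq:dom} the expected value of $V^{\hat\pi}$ there is smaller by $O(\epsilon)$. For a small enough constant $\epsilon$ and a large enough $t_1$, each $Y$ thus has conditional mean at least a positive constant.

By Azuma's inequality, thresholding the average of the $Y$'s separates these two cases with error at most $1/100$. By Markov's inequality, stopping the simulation after $O(E)$ clauses and polynomial time adds error at most $1/100$. The resulting test is correct with probability greater than $2/3$ and uses $O(n^{D/2})$ clauses. This contradicts Assumption~\ref{asp:csp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}
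\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:contract} and~\ref{lem:calib} give the error bound. By Lemma~\ref{lem:potential} we have $\mb S\preceq\Gamma\mb I$, and always $\pm\mb X-\mb X^2/2\preceq\mb I/2$. So $\Psi$ has a polynomially bounded derivative on $[-1,1]$. Bisection thus takes logarithmically many steps, which gives the running time.

Let $\mathcal P$ be the state transition operator of $\pi_t$. On nonnegative functions it is at most $K$ times the operator of the uniform policy. By Jensen's inequality and stationarity, its norm on $L^p(\mu)$ is at most $K^{1/p}$. Since $\pi_t$ is greedy for $Q_t$,
\[
0\le V^*-V^{\pi_t}\le2\max_b|(Q_t-Q^*)(\cdot,b)|+\gamma\mathcal P(V^*-V^{\pi_t}).
\]
Taking $L^p(\mu)$ norms gives $\beta\|V^*-V^{\pi_t}\|_p\le2K^{1/p}\|Q_t-Q^*\|_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Theorem~\ref{thm:upper} with $p=2\lfloor p_*/2\rfloor+2$, $B=\sqrt d$, $\tau=O(\log T)$ and $T=\tilde O(d^{(p-1)/2})$, followed by Markov's inequality.

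For the last claim, take a $1/T$-net of the parameter ball, of cardinality $\exp(\tilde O(d))$, and clip its linear functions to $[-1,1]$. Let $\mb X$ be diagonal, with one entry $\sqrt{d\tau/T}\,(q-f(s,a))^{p-1}$ for each such $f$. Lemma~\ref{lem:potential} gives $\varepsilon_T=\tilde O(\sqrt{d/T})$ for all these functions. Apply Lemma~\ref{lem:contract} to one that is within $1/T$ of $Q^*$.
\end{proof}

\section{Conclusions}
Beyond the regularity condition of neural Q-learning, realizability of $Q^*$ remains statistically sufficient, but efficient learning has sample exponent $\log K/(2\log(1/\gamma))\pm1/2$. The lower half of this statement is conditional on Assumption~\ref{asp:csp}. It is also asymptotic: the constant accuracy in Theorem~\ref{thm:lower} is very small and the dimension very large. We have not closed the remaining additive gap in the exponent, and we have not optimized the dependence on $\epsilon$. It would also be interesting to know whether gradient training of a network can attain the exponent of Algorithm~\ref{alg}.

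\appendix
\section{Proof of Supporting Lemmas}\label{app}
\subsection{Proof of Lemma~\ref{lem:exp}}
Let $\mathsf h_i$ be the Hermite polynomials, orthonormal for the standard Gaussian. Mehler's formula states that, for $0<r<1$,
\[
\sum_{i\ge0}r^i\mathsf h_i(v)^2=(1-r^2)^{-1/2}\exp\Big(\frac r{1+r}v^2\Big).
\]
Define $s$ by $e^{2s}=1+\varepsilon$. Put $r=e^{-2s}$, $r'=e^{-s}$ and $i_0=\lceil(1+\varepsilon)x_1/2\rceil$. With $v^2=(1+r)x/r=(2+\varepsilon)x$, let
\[
\Pi_0(x)=\sqrt{1-r^2}\sum_{i\le i_0}r^i\mathsf h_i(v)^2 .
\]
Each $\mathsf h_i(v)^2$ is a polynomial of degree $i$ in $v^2$. So $\Pi_0$ has degree at most $i_0$ and is positive for $x\ge0$. The untruncated series equals $e^x$.

For $i>i_0$ we have $r^i\le e^{-si_0}(r')^i$. Also $\frac{r'}{1+r'}-\frac r{1+r}\le s/4$, since the logistic function has slope at most $1/4$. Mehler's formula at $r'$ now gives, for $0\le x\le x_1$,
\[
0\le1-\Pi_0(x)e^{-x}\le\sqrt{\frac{1-r^2}{1-(r')^2}}\;e^{-s(i_0-v^2/4)}\le\sqrt2\,e^{-s\varepsilon x_1/4}.
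\]
Take $c_\varepsilon=s\varepsilon/4$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}
Let $\mathsf p$ be the probability mass function of $(u_1,\ldots,u_t)$, which is supported on $(N+1)^t$ points. We work in the Hilbert space with the \emph{squared} weight, $\|P\|_*^2=\sum P^2\mathsf p^2$. Comparing $\ell^1$ and $\ell^2$ norms gives
\begin{align}\label{eq:l1l2}
\|P\|_*\le\EE|P|,\qquad\EE\big[|P|\ind\{U_t>x\}\big]\le(N+1)^{t/2}x^{-q}\|U_t^qP\|_* .
\end{align}

In one variable, the weight is proportional to $\binom Nw^2$ at $u=(2w-N)/\sqrt N$. Its orthonormal polynomials $\varphi_0,\ldots,\varphi_N$ are the Hahn polynomials with both parameters equal to $-N-1$. Their recurrence \citep[Section~9.5]{koekoek2010} reads $u\varphi_i=a_{i+1}\varphi_{i+1}+a_i\varphi_{i-1}$ on the support, with $a_0=a_{N+1}=0$ and
\[
a_i^2=\frac{i(N+1+l)l^2}{N(4l^2-1)}\le\frac i{4N}\Big(N+1+l+\frac{2N+1}{3l^2}\Big),\qquad l=N+1-i\in[N].
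\]
The function $l+(2N+1)/(3l^2)$ is convex, and it is at most $N+1$ at $l=1$ and $l=N$. Hence $a_i^2\le(1+1/N)\,i/2$.

The space $\mathcal V_J$ of polynomials of total degree at most $J$ has the orthonormal basis $\prod_v\varphi_{i_v}(u_v)$ with $\sum_vi_v\le J$. Let $P'\in\mathcal V_J$ have coefficients $P'_{\mb i}$. Splitting multiplication by $u_v$ into its raising and lowering parts gives
\[
\la P',U_tP'\ra_*=\sum_{v\le t}\|u_vP'\|_*^2\le2\sum_{\mb i}(P'_{\mb i})^2\sum_{v\le t}\big(a_{i_v}^2+a_{i_v+1}^2\big)\le(1+1/N)(2J+t)\|P'\|_*^2 .
\]
Multiplication by $U_t$ is positive semidefinite and maps $\mathcal V_J$ into $\mathcal V_{J+2}$. Its norm on $\mathcal V_J$ is therefore at most the norm of its compression to $\mathcal V_{J+2}$, which is at most $(1+1/N)(2J+4+t)$. Iterating $q$ times gives
\[
\|U_t^qP\|_*\le\big((1+1/N)(2J+4q+t)\big)^q\|P\|_* .
\]
Substituting into \eqref{eq:l1l2} completes the proof.\qed

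\subsection{Proof of Lemma~\ref{lem:chain}}
Fix the grouping and expand $\prod_G\Phi_G$. Terms containing $\sigma_0$ or $\sigma_E$ have mean zero. A sign $\sigma_e$ between two groups occurs as $4\sigma_e\alpha_e$ on its left and as $\frac14\sigma_eg_{e+1}$ on its right. A term survives averaging only if it contains both factors or neither, and together they equal $\alpha_eg_{e+1}$.

The surviving terms are thus indexed by sets $S\subseteq[E-1]$ and are multiples of $\prod_{e\in S}\alpha_eg_{e+1}$. Call $e\in S$ a \emph{start} if $e-1\notin S$. Inspection of the two formulas for $\Phi_G$ shows that the coefficient of $S$ is
\[
\prod_{e\text{ a start of }S}4\cdot\ind\{e\text{ is paired with }e+1\}.
\]
Distinct starts differ by at least two, so these events depend on disjoint bits. Each has probability $1/4$. Every coefficient therefore has mean one, and summing over $S$ proves the identity. Under the stated bounds, $\Phi_G\ge1-\frac14-\frac{17}4\cdot\frac1{16}\cdot\frac54>0$.\qed

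\subsection{Proof of Lemma~\ref{lem:contract}}
For a random sequence write $[Y]^p=T^{-1}\sum_{t<T}\EE|Y_t|^p$. Put
\[
e_t=q_t-Q^*(s_t,a_t),\qquad h_t=q_t-f_t,\qquad v_t=\max_bQ_{t+1}(s_{t+1},b)-V^*(s_{t+1}).
\]
Since $a_{t+1}$ is uniform, $\EE|v_t|^p\le K\,\EE|e_{t+1}|^p$ for $t<T-1$. Also $|v_{T-1}|\le2$. Hence $[v]\le K^{1/p}[e]+2T^{-1/p}$.

By \eqref{eq:bellman}, $\Delta_t-e_t+\gamma v_t$ has mean zero given the history through $(s_t,a_t)$. Multiply by $h_t^{p-1}$, average, and apply H\"older's inequality. As $p$ is even,
\[
[h]^p\le\varepsilon_T+[h]^{p-1}\big([e-h]+\gamma[v]\big).
\]
Using $[e]\le[h]+[e-h]$, we get
\[
\beta[h]^p\le\varepsilon_T+[h]^{p-1}\big((2-\beta)[e-h]+2T^{-1/p}\big).
\]
For nonnegative numbers, $x^p\le a^p+bx^{p-1}$ implies $x\le a+b$. Therefore
\[
[e]\le\frac2\beta[e-h]+(\varepsilon_T/\beta)^{1/p}+\frac2{\beta T^{1/p}} .
\]
The function $Q_t$ is determined by the history through $s_{t-\tau+1}$. Given that history, the law of $s_t$ is within $T^{-2}$ of $\mu$ in total variation. So $[e]^p$ is within $2^pT^{-2}$ of $T^{-1}\sum_t\EE\|Q_t-Q^*\|_p^p$, and $[e-h]^p$ is within $2^pT^{-2}$ of $\|f-Q^*\|_p^p$. The lemma follows.\qed

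\subsection{Proof of Lemma~\ref{lem:potential}}
The TD target lies in $[-1,1]$. Thus $|\Delta_t|\le2$, and each case of the prediction rule gives $\frac12\Delta_t\Psi(q_t)\le1$. The function $F(x)=\tr\exp(\mb S+x\mb X_t-\mb X_t^2/2)$ is convex, so
\[
F(\Delta_t/2)\le\tfrac12\big(F(1)+F(-1)\big)+\tfrac12\Delta_t\Psi(q_t).
\]
By Lieb's theorem, $\mb A\mapsto\tr\exp(\mb H+\log\mb A)$ is concave on positive definite matrices \citep[Theorem~3.2]{tropp2012}. Hence
\[
\tfrac12\big(F(1)+F(-1)\big)\le\tr\exp\big(\mb S-\mb X_t^2/2+\log\cosh\mb X_t\big)\le\tr\exp\mb S .
\]
So $\tr\exp\mb S$ starts at $\dim\mb X$ and grows by at most one per step. This gives $\mb S\preceq\log(\dim\mb X+T)\,\mb I$.\qed

\subsection{Proof of Lemma~\ref{lem:calib}}
We may assume $n\ge32R^k\Gamma$, since otherwise $\varepsilon_T$ exceeds the trivial bound $2^p$. Note that $\|\mb x\|^2\le R$ and $\|\mb u\|^2\le R^k$.

\smallskip\noindent\textbf{Whitening.} Let $\boldsymbol\Sigma_l$ be the stationary second moment of $\chi^{\otimes l}$. The $n$ pairs defining $\mb A_l$ can be coupled with independent stationary pairs, with failure probability at most $n/T^2$. By the matrix Chernoff bound \citep[Theorem~1.1]{tropp2012}, an average of $n$ independent matrices with mean $\mb I$ and spectrum in $[0,L]$ dominates $\mb I/2$, except with probability at most the dimension times $e^{-n/(8L)}$.

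Apply this to $\mb I+\chi^{\otimes l}(\chi^{\otimes l})^\top$, conjugated by $(\mb I+\boldsymbol\Sigma_l)^{-1/2}$, with $L=2R^k$. With probability at least $1-3/T$ we get $\mb A_l\succeq(\mb I+\boldsymbol\Sigma_l)/2$ for $l\in\{1,k\}$. The complementary event contributes at most $3\cdot2^p/T$ to $\varepsilon_T$. We condition on matrices $\mb A_l$ in the good event.

Given the history through $s_{t-\tau+1}$, the second moment of $\chi^{\otimes l}$ at time $t$ is at most $\boldsymbol\Sigma_l+R^lT^{-2}\mb I\preceq\boldsymbol\Sigma_l+\mb I$. Fix one predictor and renumber its steps as $1,\ldots,n$. Then
\begin{align}\label{eq:iso}
\EE[\mb x_t\mb x_t^\top\,|\,\text{its earlier steps}]\preceq2\mb I,\qquad\EE[\mb u_t\mb u_t^\top\,|\,\text{its earlier steps}]\preceq2\mb I .
\end{align}
Let $\Upsilon=\|\sum_{t\le n}\mb u_t\mb u_t^\top\|$. The Golden--Thompson inequality, together with $e^{\mb A}\preceq\mb I+2\mb A$ for $0\preceq\mb A\preceq\mb I$, gives $\EE\exp(\Upsilon/R^k)\le\exp(\Gamma+4n/R^k)$. Hence $\EE\Upsilon^2\le Cn^2$.

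\smallskip\noindent\textbf{One monomial.} Fix $0\le i\le p-1$. Put $l=p-1-i\le2k+1$ and $w_t=\Delta_tq_t^i/2\in[-1,1]$. The functions $f^{\lfloor l/2\rfloor}$ and $f^{l\bmod2}$ are bounded by one. They are linear in $\chi^{\otimes k}$ and $\chi$ respectively, with coefficient vectors of norm at most one. By the definition of the whitening matrices,
\[
f^l=(\mb a^\top\mb u)^2(\mb c^\top\mb x),\qquad\|\mb a\|^2\le2,\quad\|\mb c\|^2\le2,\quad|\mb a^\top\mb u|\le1 .
\]
So $\sum_tw_tf_t^l=\mb c^\top\mb v$, where $\mb v=\sum_tw_t(\mb a^\top\mb u_t)^2\mb x_t$. Expand $\|\mb v\|^2$, and apply Lemma~\ref{lem:potential} to the first block of \eqref{eq:blocks} and the vector $\mb a\otimes\mb a$. This gives
\begin{align}\label{eq:v}
\|\mb v\|^2\le nR+2\sum_tw_t(\mb a^\top\mb N_t^{(i)}\mb a)(\mb a^\top\mb u_t)^2\le nR+\eta_1R^k\sum_t\|\mb N_t^{(i)}\mb a\|^2+\frac{8\Gamma}{\eta_1}.
\end{align}

Now $\mb N_t^{(i)}\mb a=\mb M_t\mb x_t$, where $\mb M_t=\sum_{t'<t}w_{t'}(\mb a^\top\mb u_{t'})\mb u_{t'}\mb x_{t'}^\top$. By \eqref{eq:iso},
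\[
\EE\|\mb N_t^{(i)}\mb a\|^2\le2\,\EE\|\mb M_t\|_F^2=2\,\EE\Big\|\sum_{t'<t}w_{t'}\mb Z_{t'}\mb a\Big\|^2 .
\]
We have $\mb Z^\top\mb Z\preceq R^{k+1}\mb u\mb u^\top$ and $\mb Z\mb Z^\top\preceq R^{k+1}\mb I\otimes\mb u\mb u^\top$. Lemma~\ref{lem:potential} for the second block of \eqref{eq:blocks} therefore yields
\[
\Big\|\sum_{t'<t}w_{t'}\mb Z_{t'}\Big\|\le\frac{\eta_2}2R^{k+1}\Upsilon+\frac\Gamma{\eta_2}.
\]
It follows that $\EE\|\mb N_t^{(i)}\mb a\|^2\le C\Gamma^2nR^{k+1}$. Then \eqref{eq:v} gives $\EE\|\mb v\|^2\le C\Gamma^2nR^{k+1/2}$, and so
\[
\EE\Big|\sum_t\Delta_tq_t^if_t^{p-1-i}\Big|\le C\Gamma\sqrt{nR^{(p-1)/2}} .
\]
Finally, expand $(q_t-f_t)^{p-1}$ by the binomial theorem, sum over the $\tau$ predictors, and divide by $T=n\tau$.\qed

\end{document}
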